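# How Long a Walk Does It Take to Find a Heavy Parity?

Claude

*Autonomous unpublished manuscript*

## Abstract

Jackson and Wimmer showed that a Fourier coefficient of magnitude $\theta$ can be located from a uniform random walk on $\{0,1\}^n$ in time $n^{O(\log(1/\theta))}$. With membership queries, $\tilde O(n/\theta^2)$ examples suffice. We study how much of this gap can be closed. We give a polynomial-time algorithm that finds all such coefficients from $\tilde O(n/\theta^6)$ steps of the walk. We then construct functions that give a nearly matching lower bound for low-degree methods. For all fixed $\alpha,\eta>0$ and $\theta=n^{-\alpha}$, no statistic whose degree in the labels is a sufficiently small power of $n$ detects such a coefficient from $n/\theta^{6-\eta}$ steps. For arbitrary polynomial-time algorithms we prove the weaker lower bound $n/\theta^{4-\eta}$ in the same range, assuming that learning parity with noise is hard.

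**Keywords:** computational learning theory, random walks, Goldreich–Levin algorithm, low-degree lower bounds, learning parity with noise

## 1. Introduction

Many algorithms for learning under the uniform distribution rest on one subroutine: given a function $f$ and a threshold $\theta$, find the parities whose correlation with $f$ has magnitude at least $\theta$. We call these parities, and their Fourier coefficients, *heavy*. An active learner can find them in polynomial time (Goldreich and Levin, 1989; Kushilevitz and Mansour, 1993), and the method of Levin (1993) needs only $\tilde O(n/\theta^2)$ queries. For a passive learner with independent examples, the task is at least as hard as learning parity with noise (LPN). The random walk model lies between these two.

**Definition 1** *The* random walk oracle *for $f$ starts at a uniform point of $\{0,1\}^n$. In each* step *it picks a uniform coordinate and overwrites it with a uniform bit. The learner sees the chosen coordinates, the points visited, and the values of $f$ at those points.*

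Bshouty et al. (2005) showed how to find the heavy parities of logarithmic degree in this model, which suffices for learning DNF. Roch (2007) handled all degrees when the coordinates are updated in cyclic order. He also proved a statistical query lower bound in the weaker noise sensitivity model. Juntas have been studied by Arpe and Mossel (2008) and by Cornacchia et al. (2026).

For parities of arbitrary degree, the best published bound we know is the $n^{O(\log(1/\theta))}$ of Jackson and Wimmer (2014). It applies to both the running time and the length of the walk, and it yields quasi-polynomial algorithms for agnostic parity learning and for thresholds of parities (TOP). Jackson and Wimmer also remarked that they saw no way to adapt Levin's method to a random walk.

That remark raises a quantitative question. A walk of length $O(n^2\log n/\theta^2)$ contains enough independent examples to identify the heavy parities by exhaustive search. So information theory allows Levin's exponent 2. What exponent can an efficient algorithm achieve?

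### 1.1 Our Results

Our results point to the exponent 6. We begin with the upper bound.

**Theorem 2** *Given $\theta,\delta\in(0,1)$ and a random walk oracle for $g:\{0,1\}^n\to[-1,1]$, an algorithm using $\tilde O(n/\theta^6)$ steps and $\mathrm{poly}(n,1/\theta,\log(1/\delta))$ arithmetic operations does the following with probability $1-\delta$. It lists every $a$ with $|\hat g(a)|\ge\theta$, lists no $a$ with $|\hat g(a)|<\theta/2$, and estimates each listed coefficient to within $\theta/4$.*

The lower bound uses the low-degree framework (Hopkins, 2018; Kunisky et al., 2019). A *statistic of degree $\Delta$* is a polynomial of degree at most $\Delta$ in the labels. Its coefficients may be arbitrary functions of the unlabeled walk.

**Theorem 3** *For all $\alpha,\eta>0$ there is a $\gamma>0$ with the following property. Let $\theta=n^{-\alpha}$. There are distributions $\mathcal P$ and $\mathcal Q$ on functions $f:\{0,1\}^n\to\{-1,1\}$ such that, as $n\to\infty$:*

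1. *With probability $1-o(1)$, a function from $\mathcal P$ has a Fourier coefficient of at least $\theta$, while all coefficients of a function from $\mathcal Q$ have magnitude at most $\exp(-n^\gamma)$.*
2. *Every statistic $\Psi$ of degree $n^\gamma$ on a walk of at most $n/\theta^{6-\eta}$ steps satisfies*
$$|\mathbf E_{\mathcal P}\Psi-\mathbf E_{\mathcal Q}\Psi|\le o(1)\sqrt{\mathbf{Var}_{\mathcal Q}\Psi}.$$

Theorem 3 is unconditional, but it covers a restricted class of methods. We do not prove the exponent 6 for all polynomial-time algorithms. For these we prove the exponent 4 under LPN, which already rules out a random walk algorithm with Levin's efficiency.

**Theorem 4** *Assume that LPN is hard at some constant noise rate. Fix $\alpha,\eta>0$ and let $\theta=n^{-\alpha}$. No polynomial-time algorithm using $n/\theta^{4-\eta}$ steps can, for every Boolean $f$ with a heavy coefficient, output with probability $2/3$ a Boolean circuit $h$ with $\mathbf E[hf]\ge\theta/2$.*

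Several ideas in the proofs come from earlier work. Compressing a tensor one factor at a time goes back to Cramer et al. (2010) and Oseledets (2011). Bakshi et al. (2025) gave an agnostic version, and Liu and Li (2022) and Diakonikolas and Kane (2025) applied the idea to moments of mixtures. The closest algorithm in outline is that of Zheng (2026) for ReLU networks under Gaussian inputs, which also alternates compression, sequential decoding, and pruning across scales. The new ingredients here are the estimators that read the moments off a single walk, and a two-stage compression that keeps the walk length at $\tilde O(n/\theta^6)$.

Theorem 3 uses moment matching, in the spirit of Diakonikolas et al. (2017), together with the familiar $N^{k/2}$ threshold for noisy $k$-XOR on $N$ variables (Barak and Moitra, 2016).

## 2. Preliminaries

We add binary vectors modulo 2 and write $|a|$ for Hamming weight. Let $\chi_a(x)=(-1)^{a\cdot x}$ and $\hat g(a)=\mathbf E[g\chi_a]$. If $|g|\le1$ then $\sum_a\hat g(a)^2\le1$, and for uniform $x$,
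$$\mathbf E_x[g(x)g(x+e)]=\sum_a\hat g(a)^2\chi_a(e).\tag{1}$$

Unmarked norms are Euclidean for vectors and spectral for matrices. We write $\Pi_V$ for orthogonal projection onto $V$. The notation $\tilde O$ hides factors polylogarithmic in $n/(\theta\delta)$. We treat symmetric eigendecomposition as a polynomial-time arithmetic primitive.

To *reset* the walk is to wait until every coordinate has been updated. This takes $O(n\log n)$ expected steps and leaves the walk at a uniform point independent of the past. We report expected numbers of steps. Each total is a sum of Poisson variables and reset times, so it also holds with probability $1-\delta$ at the cost of a logarithmic factor.

We use two standard inequalities.

**Fact 5 (Tropp, 2011, Corollary 1.3)** *Let $Z_1,\dots,Z_K$ be $D\times D$ martingale differences with $\|Z_s\|\le R$. Suppose that the conditional expectations of $Z_sZ_s^\top$ and $Z_s^\top Z_s$ have norm at most $v$. Then*
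$$\Pr\Big[\Big\|\sum_sZ_s\Big\|\ge t\Big]\le2D\exp\Big(-\frac{t^2}{2Kv+2Rt/3}\Big).$$

**Fact 6 (Hypercontractivity; O'Donnell, 2014, Theorem 9.21)** *If $u:\{0,1\}^N\to\mathbb R$ has degree at most $k$ and $s\ge2$, then $\|u\|_s\le(s-1)^{k/2}\|u\|_2$.*

An *LPN sample* with secret $a\in\{0,1\}^N$ and bias $\zeta$ is a pair $(x,\chi_a(x)\nu)$, where $x$ is uniform and $\nu$ is an independent sign with mean $\zeta$. Theorem 4 assumes that, for some constant $\zeta\in(0,1)$, every $\mathrm{poly}(N)$-time algorithm recovers a uniform secret from such samples with probability $o(1)$.

## 3. Finding All Heavy Parities

This section proves Theorem 2. For a sufficiently large absolute constant $C_0$, set
$$\Lambda=\ln(12/\theta^2),\qquad\lambda=1/\lceil C_0\Lambda^2\rceil,\qquad\ell=\lambda^{-2},\qquad\beta=\frac1{60\ell},\qquad\tau=\beta^2\theta^2.$$
Thus $\lambda\le1/4$ and $1/\tau=\tilde O(1/\theta^2)$.

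The algorithm works at a sequence of radii $d\in[1,n]$. At radius $d$ we put $q=\lambda/d$, $\rho=\sqrt{1-q}$ and $p=(1-\rho)/2$, so that $q=4p(1-p)$.

### 3.1 Utility Algorithms

A *hop* consists of a Poisson number of steps, with mean $n\ln(1/\rho)\le nq$. It updates each coordinate independently with probability $1-\rho$. Its displacement $e$ therefore has independent Bernoulli$(p)$ bits and is independent of the past.

Let $H=\mathbb R^{n+1}$, with standard basis $b_0,\dots,b_n$. Define $\xi(e)\in H$ by $\xi_0=1$ and $\xi_i=2(p-e_i)/\sqrt q$. These coordinates are orthonormal random variables. The vector $v_a=\mathbf E[\xi(e)\chi_a(e)]$ has entries
$$v_a(0)=\rho^{|a|},\qquad v_a(i)=a_i\sqrt q\,\rho^{|a|-1}.$$
Consequently
$$\|v_a\|^2=\Pr[\mathrm{Bin}(|a|,q)\le1]\in[1-(|a|q)^2/2,\ 1].\tag{2}$$

Our first utility estimates moments of these vectors inside a given subspace. Put $w_0(a)=1$, and $w_i(a)=a_i\rho^{|a|-1}$ for $i\ge1$.

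**Lemma 7** *Let $V\subseteq H^{\otimes j}$ have dimension at most $D\le\mathrm{poly}(n/\theta)$, where $j\le\ell$. There are vectors $y_a\in V$ with $\|y_a\|\le1$ and $\|y_a-\Pi_Vv_a^{\otimes j}\|\le\beta$ such that the operator*
$$M_i(V)=\sum_a\hat g(a)^2w_i(a)\,y_ay_a^\top$$
*can be estimated to within $\tau$, with failure probability $\delta'$, using*

- *$\tilde O(nD/\tau^2)\log(2/\delta')$ steps if $i\ge1$;*
- *$\tilde O(n(qD+1)/\tau^2)\log(2/\delta')$ steps if $i=0$ and $j\ge1$.*

*At a given radius, the schedule of hops depends only on $j$, $D$, $\delta'$ and whether $i=0$.*

**Proof** For a sequence $\mathbf e=(e^1,\dots,e^j)$ of hop displacements, let $\phi(\mathbf e)=\Pi_V(\xi(e^1)\otimes\cdots\otimes\xi(e^j))$. In an orthonormal basis of $V$, the coordinates of $\phi$ are orthonormal random variables. Let $\tilde\phi$ equal $\phi$ when $\|\phi\|^2\le D/\beta^2$ and $0$ otherwise. By Markov's inequality, $\Pr[\tilde\phi\ne\phi]\le\beta^2$. Define
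$$y_a=\mathbf E[\tilde\phi(\mathbf e)\chi_a(e^1+\dots+e^j)].$$
Without truncation this would be $\Pi_Vv_a^{\otimes j}$. Bessel's inequality says that $\|\mathbf E[\phi F]\|^2\le\mathbf E F^2$ for every scalar random variable $F$, and both claims about $y_a$ follow.

A *window* consists of $j$ hops $\mathbf e$, then $j$ hops $\mathbf e'$, and, if $i\ge1$, one more hop $e''$. If the window leads from $x$ to $x'$, record
$$Y=g(x)g(x')\,\omega\,\tilde\phi(\mathbf e)\tilde\phi(\mathbf e')^\top,$$
where $\omega=1$ if $i=0$ and $\omega=\xi_i(e'')/\sqrt q$ otherwise. For uniform $x$, Equation 1 gives $\mathbf EY=M_i(V)$. Put $B=1$ if $i=0$ and $B=1/q$ otherwise. Then $|\omega|\le2B$, $\mathbf E\omega^2=B$ and $\mathbf E|\omega|=1$.

Resetting between windows would cost too much. We reset once and average $Y$ over $K$ consecutive windows. Let $G(x)$ be the expectation of $Y$ given the starting point $x$, and split the error into the averages of $Y-G$ and of $G-M_i(V)$.

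The terms $Y-G$ are martingale differences of norm at most $4BD/\beta^2$. Their conditional second moments are dominated by
$$\mathbf E\big[\omega^2\|\tilde\phi(\mathbf e')\|^2\tilde\phi(\mathbf e)\tilde\phi(\mathbf e)^\top\big]\preceq BD\cdot I.$$
Since $\tau\le\beta^2$, Fact 5 shows that their average has norm at most $\tau/6$ with probability $0.95$ once $K\ge CBD\log(2D)/\tau^2$, for an absolute constant $C$.

For the other part, note that the entries of $\phi(\mathbf e)\phi(\mathbf e')^\top$ are orthonormal. After averaging over $e''$, the scalar multiplying this matrix in $Y$ has magnitude at most $\mathbf E|\omega|=1$. Bessel's inequality therefore gives $\|G(x)\|_F\le1$ for every $x$.

The starting points of the windows form a stationary reversible chain whose nontrivial eigenvalues lie in $[0,\rho]$. Hence the average of $G-M_i(V)$ has expected squared Frobenius norm at most
$$\frac1K\cdot\frac{1+\rho}{1-\rho}\le\frac4{qK}.$$

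It follows that $K=O((BD+1/q)\log(2D)/\tau^2)$ windows give total error at most $\tau/3$ with probability $0.9$. Repeat this $O(\log(2/\delta'))$ times, select an estimate within $2\tau/3$ of more than half of the estimates, and symmetrize it. Each window costs at most $(2\ell+1)nq$ expected steps, which gives the stated bounds. ■

Let $\mathbf{SPAN}_i(V)$ be the subspace of $V$ spanned by the eigenvectors of this estimate whose eigenvalues exceed $2\tau$. From now on we assume that all estimates are accurate.

**Lemma 8** *The space $E=\mathbf{SPAN}_i(V)$ has dimension at most $\tau^{-1}\sum_a\hat g(a)^2w_i(a)$. If $a$ is heavy and $w_i(a)\ge3/4$, then $\mathrm{dist}(\Pi_Vv_a^{\otimes j},E)\le3\beta$.*

**Proof** The operator $M_i(V)$ is positive semidefinite, and its quadratic form exceeds $\tau$ on unit vectors of $E$. So its trace is at least $\tau\dim E$, which gives the first claim.

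For a unit vector $z\in V$ orthogonal to $E$,
$$\tfrac34\theta^2\langle z,y_a\rangle^2\le z^\top M_i(V)z\le3\tau.$$
Thus $\mathrm{dist}(y_a,E)\le2\beta$, and $y_a$ is within $\beta$ of $\Pi_Vv_a^{\otimes j}$. ■

Call a list an *$r$-cover* if every heavy $a$ is within Hamming distance $r$ of some member. Our last utility, **PRUNE**, shortens a cover.

**Lemma 9** *A $d/(5\Lambda)$-cover of polynomial size can be turned into a $d/2$-cover of size at most $12/\theta^2$ in polynomial time, using $\tilde O(n/\theta^4)$ steps.*

**Proof** Let $r=d/(5\Lambda)\le d/10$. Reset, and take one hop with $e^{-1/r}$ in place of $\rho$. The hop costs $n/r\le5n\Lambda$ expected steps. By Equation 1,
$$S(c):=\mathbf E[g(x)g(x+e)\chi_c(e)]=\sum_a\hat g(a)^2\exp(-|a+c|/r).$$
With $\tilde O(1/\theta^4)$ repetitions, estimate $S(c)$ to within $\theta^2/12$ for all members $c$ at once. Keep those whose estimate is at least $\theta^2/4$.

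A member within distance $r$ of a heavy vector has $S(c)\ge\theta^2/3$, so it is kept. Every kept member has $S(c)\ge\theta^2/6$. Vectors farther than $r\Lambda=d/5$ from $c$ contribute at most $\theta^2/12$ to $S(c)$. So the ball of radius $d/5$ about a kept member carries Fourier weight at least $\theta^2/12$.

Return a maximal set of kept members with pairwise distances greater than $2d/5$. Their balls are disjoint, so there are at most $12/\theta^2$ of them. They form a cover of radius $r+2d/5\le d/2$. ■

### 3.2 Intuitive Description

Suppose that we know a center $c$ within distance $d$ of a heavy vector $a$. Multiplying the labels by $\chi_c$ lets us assume that $c=0$ and $|a|\le d$. The vector $v_a$ then displays the support of $a$, and by Equation 2 its $\ell$th tensor power still has constant norm. We build a subspace of dimension about $1/\theta^2$ that nearly contains this power, adding one tensor factor at a time. Because $\ell$ is much larger than the logarithm of the dimension, an approximation to $a$ can be sampled from the subspace.

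The obvious way to add a factor to $V$ is to compress $V\otimes H$, which has dimension about $n/\theta^2$. For small $d$ this would cost about $n^2/\theta^6$ steps. Instead we first compress each slice $V\otimes b_i$ separately, using the same steps for all $i$. Only about $d/\theta^2$ dimensions survive in total. A second compression then needs about $d/\theta^6$ windows of about $n/d$ steps each, and the factors of $d$ cancel.

### 3.3 The HEAVY Algorithm

For a nonzero subspace $V\subseteq H^{\otimes\ell}$, define a probability distribution on $I\in\{0,\dots,n\}^\ell$ by
$$Q_V(I)=\|\Pi_V(b_{I_1}\otimes\cdots\otimes b_{I_\ell})\|^2/\dim V.$$

**Algorithm 1: HEAVY**

1. Set $\mathcal L=\{0^n\}$ and $d=n$.
2. While $d\ge1$:
   - (a) For each $c\in\mathcal L$, run **REFINE** on $g\chi_c$ and add $c$ to each vector returned. All these calls use the same steps of the walk.
   - (b) Apply **PRUNE** to the union of the results to obtain the new $\mathcal L$. Then halve $d$.
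3. Using resets, estimate $\hat g(c)$ to within $\theta/4$ for all $c\in\mathcal L$. Output those whose estimate has magnitude at least $3\theta/4$.

**Algorithm 2: REFINE**

1. Set $V_0=\mathbb R$. For $j=0,\dots,\ell-1$:
   - (a) Set $E_0=V_j$. From one fresh stretch of the walk, compute $E_i=\mathbf{SPAN}_i(V_j)$ for all $i\ge1$.
   - (b) Set $U=\bigoplus_{i=0}^nE_i\otimes b_i$. From another fresh stretch, compute $V_{j+1}=\mathbf{SPAN}_0(U)$.
2. If $V_\ell=\{0\}$, return nothing. Otherwise draw $\tilde O(1/\tau)$ samples $I$ from $Q=Q_{V_\ell}$.
3. For each sample $I$ and each $1\le j\le\ell$, return the indicator vector of $\{i\ge1:Q(i\mid I_1,\dots,I_{j-1})\ge q/4\}$.

**Lemma 10** *Throughout **REFINE**, $\dim V_j\le1/\tau$ and $\dim U\le3/(q\tau)$. If $a$ is heavy for its input and $|a|\le d$, then $\mathrm{dist}(v_a^{\otimes\ell},V_\ell)\le1/10$.*

**Proof** For every $a$,
$$\sum_{i\ge1}w_i(a)=|a|\rho^{|a|-1}\le\frac1{1-\rho}\le\frac2q.$$
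Both dimension bounds now follow from Lemma 8.

Let $a$ be heavy with $|a|\le d$. Put $\epsilon_j=\mathrm{dist}(v_a^{\otimes j},V_j)$ and $z=\Pi_{V_j}v_a^{\otimes j}$. If $i\ge1$ and $v_a(i)\ne0$, then $w_i(a)\ge1-dq\ge3/4$. Lemma 8 gives
$$\mathrm{dist}(z\otimes v_a,U)^2=\sum_{i=0}^nv_a(i)^2\,\mathrm{dist}(z,E_i)^2\le9\beta^2.$$
So $v_a^{\otimes(j+1)}$ is within $\epsilon_j+3\beta$ of $U$. Applying Lemma 8 to $U$ gives $\epsilon_{j+1}\le\epsilon_j+6\beta$. Hence $\epsilon_\ell\le6\beta\ell=1/10$. ■

**Lemma 11** *Let $a$ be as in Lemma 10. With probability at least $\tau/8$, a single sample $I$ yields a vector within distance $d/(5\Lambda)$ of $a$.*

**Proof** Let $u=v_a/\|v_a\|$ and $\pi(i)=u(i)^2$, and let $P$ be the product distribution $\pi^{\otimes\ell}$. By Equation 2, $\|v_a\|^{2\ell}\ge1-\ell\lambda^2/2=1/2$. So $z=\Pi_{V_\ell}u^{\otimes\ell}$ satisfies $\|z-u^{\otimes\ell}\|^2\le0.02$. The indices with $|z(I)|<\sqrt{P(I)}/2$ therefore have $P$-measure at most $0.08$.

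Since $z\in V_\ell$ and $\|z\|\le1$, we have $Q(I)\ge\tau z(I)^2$. Thus the set $\mathcal G=\{I:Q(I)\ge\tau P(I)/4\}$ has $P(\mathcal G)\ge0.92$.

Put $h=\ell^{-1}\ln(5/\sqrt\tau)$. Let $\mathcal B$ be the set of $I$ in the support of $Q$ for which
$$\sum_i\sqrt{\pi(i)\,Q(i\mid I_{<j})}\le1-h\quad\text{for every }j.$$
Summing out the coordinates from last to first gives $\sum_{I\in\mathcal B}\sqrt{P(I)Q(I)}\le(1-h)^\ell$. On $\mathcal G$ we have $P\le2\sqrt{PQ/\tau}$, so $P(\mathcal G\cap\mathcal B)\le2/5$. Hence $P(\mathcal G\setminus\mathcal B)\ge1/2$ and $Q(\mathcal G\setminus\mathcal B)\ge\tau/8$.

For a sample outside $\mathcal B$, some $j$ satisfies
$$\sum_i\Big(\sqrt{\pi(i)}-\sqrt{Q(i\mid I_{<j})}\Big)^2<2h.$$
Now $\pi(i)\ge3q/4$ when $a_i=1$, and $\pi(i)=0$ when $a_i=0$. Each coordinate misclassified by the threshold $q/4$ thus contributes at least $q/8$ to this sum. The number of errors is at most
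$$16h/q=16\lambda d\ln\big(300/(\lambda^2\theta)\big),$$
which is at most $d/(5\Lambda)$ when $C_0$ is large enough. ■

**Proof of Theorem 2** Suppose that $\mathcal L$ is a $d$-cover of size at most $12/\theta^2$, as it is initially. By Lemma 11, Step 2(a) of **HEAVY** produces a $d/(5\Lambda)$-cover with high probability. Lemma 9 then restores the invariant with $d/2$ in place of $d$. When the loop ends we have $d<1$, so $\mathcal L$ contains every heavy vector and Step 3 gives the required output.

Each subspace is fixed before the steps used to examine it are drawn. A union bound over polynomially many estimates and sampling events therefore bounds the failure probability, even though steps are shared. We abort if a dimension or list-size bound is ever exceeded.

By Lemmas 7 and 10, each of the two stages in Step 1 of **REFINE** uses $\tilde O(n/\tau^3)$ steps. There are $O(\ell\log(2n))$ stages in all. Together with pruning and the final estimates, this is $\tilde O(n/\theta^6)$.

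It remains to bound the time. We store an orthonormal basis of $V_j$ by its coordinates in $V_{j-1}\otimes H$, that is, by matrices $A_j(0),\dots,A_j(n)$ of size $\dim V_{j-1}\times\dim V_j$. The space $U$ is stored in the same way. Then $\phi(\mathbf e)$ is the ordered product of the matrices $\sum_i\xi_i(e^s)A_s(i)$.

The marginals of $Q$ are $Q(I_1,\dots,I_j)=rJ_jr^\top/\dim V_\ell$, where
$$r=A_1(I_1)\cdots A_j(I_j),\qquad J_\ell=\mathrm{Id},\qquad J_{j-1}=\sum_iA_j(i)J_jA_j(i)^\top.$$
So evaluation, conditioning and sampling all take polynomial time. ■

## 4. Agnostic Parity and TOP Learning

A TOP of weight $W$ is the sign of an integer combination of parities whose coefficients have total magnitude at most $W$.

**Corollary 12** *In the uniform random walk model, signed parities are properly agnostically learnable to accuracy $\epsilon$ in polynomial time from $\tilde O(n/\epsilon^6)$ steps. TOPs of weight $W$ are learnable in time $\mathrm{poly}(n,W,1/\epsilon)$ from $\tilde O(n(W/\epsilon)^8)$ steps.*

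**Proof** For the first claim, run **HEAVY** with $\theta=\epsilon$. Output the signed parity with the largest estimate, or any parity if the list is empty. If a heavy coefficient exists, the output has correlation within $\epsilon/2$ of the best. If none exists, all signed parities have error within $\epsilon/2$ of $1/2$.

For the second claim we boost, following Jackson (1997), with the weights of Domingo and Watanabe (2000). The target $f$ has a representation $F^*$ of weight at most $2W+1$ with $fF^*\ge1$. Put $\theta=\epsilon/(2W+1)$ and start with $F=0$. In each round, run **HEAVY** on $g=f\min(1,e^{-fF})$.

If the list is empty, then $\Pr[fF\le0]\le\mathbf E[gF^*]\le\epsilon$, and we output $\mathrm{sgn}\,F$. Otherwise we add $\pm(\theta/2)\chi_a$ to $F$ for a listed $a$, with the sign of $\hat g(a)$.

Let $\psi(t)=1-t$ for $t\le0$ and $\psi(t)=e^{-t}$ for $t>0$. Since $\psi'$ is 1-Lipschitz, each update lowers $\mathbf E\psi(fF)$ by at least $\theta^2/4-\theta^2/8$. This potential starts at 1 and is nonnegative, so there are at most $8/\theta^2$ updates. ■

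## 5. A Low-Degree Lower Bound

Let $f=\chi_a\nu$, where $\nu$ is independent noise with mean $\theta$. The product of the labels across an edge in direction $i$ has mean $\theta^2(-1)^{a_i}$, so it reveals $a_i$ after about $1/\theta^4$ observations.

We will use correlated noise to cancel this signal at all distances up to $k$. In $N$ dimensions this is possible as long as $N^{k/2}$ is somewhat less than $1/\theta^2$. What remains are noisy XOR equations in more than $k$ variables, with bias about $\theta^2$. Low-degree methods need about $N^{k/2}/\theta^4\approx1/\theta^6$ of these.

### 5.1 The Noise

Fix an integer $k\ge17$. In this section $N$ is large, constants may depend on $k$, and
$$\sigma=N^{-(k+1)/4},\qquad s=2k+2,\qquad R=ks,\qquad\Delta=\lfloor N^{1/k}\rfloor.$$
For $z\in\{0,1\}^N$ define
$$u(z)=\sigma^2\sum_{1\le|e|\le k}\chi_e(z),\qquad\mu(z)=\frac{1-u(z)+u(z)^s}{1+\mathbf Eu^s}.$$
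Since $s$ is even, $\mu\ge0$. Also $\mathbf Eu^2\le\sigma^4N^k=1/N$, so Fact 6 gives $\mathbf Eu^s=O(N^{-k-1})=O(\sigma^4)$.

With independent standard Gaussians $G_z$, let
$$\Gamma(x)=2^{-N/2}\sum_z\sqrt{\mu(z)}\,G_z\chi_z(x),\qquad\nu(x)=\mathrm{sgn}(\Gamma(x)+\sigma).$$
The covariance of $\Gamma(x)$ and $\Gamma(x+e)$ is
$$\hat\mu(e)=\begin{cases}1&e=0,\\-\sigma^2+O(\sigma^4)&1\le|e|\le k,\\O(\sigma^4)&k<|e|\le R,\\0&|e|>R.\end{cases}\tag{3}$$
In particular, the restrictions of $\nu$ to sets at mutual distance more than $R$ are independent. We write $\nu_S=\prod_{x\in S}\nu(x)$.

**Lemma 13** *The noise has the following properties.*

1. *With probability $1-o(1)$, the average of $\nu$ over the cube is at least $\sigma/2$.*
2. *If $|S|=j\le\Delta$, then $|\mathbf E\nu_S|\le(5j\sigma)^j$.*
3. *If $1\le|x+y|\le k$, then $|\mathbf E[\nu(x)\nu(y)]|=O(\sigma^4)$.*

**Proof** The average has mean $\sqrt{2/\pi}\,\sigma+O(\sigma^3)$ and variance at most $(N+1)^R2^{-N}$. This gives the first claim.

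For the second, put $b=2j\sigma^2\le1/2$. By Equation 3, the covariance matrix of $\Gamma$ on $S$ dominates $(1-b)I$. So on $S$ we may write $\Gamma=\sqrt{1-b}\,Z+Y$, where $Z$ is a standard Gaussian vector and $Y$ is an independent centered Gaussian vector whose coordinates have variance $b$. Given $Y$, the signs $\nu(x)$ are independent, with means of magnitude at most $2|Y_x+\sigma|$. Hölder's inequality gives
$$|\mathbf E\nu_S|\le\big(2\sigma+2\sqrt{jb}\big)^j\le(5j\sigma)^j.$$

For the third, view $\mathbf E[\nu(x)\nu(y)]$ as a function of the covariance $\kappa$ of $\Gamma(x)$ and $\Gamma(y)$. At $\kappa=0$ it equals $(2/\pi)\sigma^2+O(\sigma^4)$. Its derivative in $\kappa$ is four times the bivariate normal density at $(\sigma,\sigma)$, which is $2/\pi+O(\sigma^2)$ for $|\kappa|\le2\sigma^2$. The expectation is therefore $(2/\pi)(\sigma^2+\kappa)+O(\sigma^4)$, and Equation 3 finishes the proof. ■

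### 5.2 Correlations Along the Walk

For a walk $x_1,\dots,x_m$ on $\{0,1\}^N$, define
$$\mathcal A_m=\mathbf E_{\rm walk}\sum_S\mathbf 1\Big[\sum_{x\in S}x=0\Big](\mathbf E_\nu\nu_S)^2,$$
where $S$ ranges over the nonempty sets of at most $\Delta$ visited points.

**Lemma 14** $\mathcal A_m\le\exp\big(O(mN^3\sigma^6)\big)-1+(m+1)^{\Delta+2}e^{-N/9}.$

**Proof** We bound the sum by a sum over sets $T=\{t_1<t_2<\cdots\}$ of at most $\Delta$ times at which the walk is at distinct points. There are at most $(m+1)^\Delta$ sets $T$, and each term is at most 1. Let $L=N^2$. Cut $T$ into *clusters* wherever consecutive elements differ by at least $L$.

*Negligible terms.* The displacement over at least $L$ steps takes any given value with probability at most
$$2^{-N}\sum_z(1-|z|/N)^L\le2^{-N}(1+e^{-N})^N\le2^{1-N}.\tag{4}$$
Call the walk *bad* if two points at least $L$ steps apart are within distance $R$, or if any two points are at distance more than $3N/4$. Every distance is stochastically dominated by $\mathrm{Bin}(N,1/2)$. So Equation 4 and Hoeffding's inequality show that the walk is bad with probability at most $2m^2e^{-N/8}$.

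If $|T|$ is odd, then $\sum_{t\in T}x_t$ is uniform. If $|T|$ is even, this sum equals
$$(x_{t_1}+x_{t_2})+(x_{t_3}+x_{t_4})+\cdots,\tag{5}$$
a sum of independent displacements. If some cluster has odd size, one of these displacements spans a gap between clusters, and Equation 4 applies. Thus a set $T$ with an odd cluster has zero sum with probability at most $2^{1-N}$.

Bad walks and sets with an odd cluster together contribute at most $(m+1)^{\Delta+2}e^{-N/9}$.

*Even clusters.* On a walk that is not bad, $(\mathbf E\nu_S)^2$ factors over the clusters. By Lemma 13, a cluster of size $j\ge4$ has factor at most $\beta_j:=(5j\sigma)^{2j}$. A cluster of size two with displacement $e$ has factor at most
$$O(\sigma^8)+O(\sigma^4)\,\mathbf 1[k<|e|\le3N/4].\tag{6}$$
Expand the product of these bounds. Consider a term in which $r$ clusters, with displacements $e^1,\dots,e^r$, take the second summand of Equation 6.

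Condition on the weights $w_i=|e^i|$ and on the other displacements in Equation 5. By symmetry, the $e^i$ are then independent and uniform on their Hamming spheres. Let $K_w(z)=\mathbf E_{|e|=w}\chi_e(z)$. By Fourier inversion and Hölder's inequality, the sum in Equation 5 vanishes with conditional probability at most
$$\mathbf E_z\prod_{i=1}^r|K_{w_i}(z)|\le\prod_{i=1}^r\|K_{w_i}\|_\Delta.$$

The function $K_w$ has degree $w$, is bounded by 1, and satisfies $\|K_w\|_2^2=1/\binom Nw$. For $k<w\le\sqrt N$, Fact 6 gives
$$\|K_w\|_\Delta\le(\Delta w/N)^{w/2}\le(\Delta k/N)^{k/2}=O(N\sigma^2),$$
because the middle expression $(\Delta w/N)^{w/2}$ decreases on $[k,\sqrt N]$. For $\sqrt N<w\le3N/4$ we have the smaller bound $\|K_w\|_\Delta\le\binom Nw^{-1/\Delta}\le2^{-\sqrt N/\Delta}$.

So each use of the second summand gains a factor $O(N\sigma^2)$. The expected contribution of $T$ is therefore at most $\prod_C\beta_{|C|}$, taken over its clusters $C$, where $\beta_2=O(N\sigma^6)$.

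*Summation.* There are at most $mL^{j-1}$ possible clusters of size $j$. Summing over all nonempty collections of clusters gives at most $e^X-1$, where
$$X=mL\beta_2+m\sum_{j=4}^\Delta L^{j-1}\beta_j\le O(mN^3\sigma^6)+m\sum_{j\ge4}(25N^3\sigma^2)^j.$$
The last term is $O(mN^{12}\sigma^8)$. Since $k\ge17$, we have $\sigma^2\le N^{-9}$, and so $X=O(mN^3\sigma^6)$. ■

**Proof of Theorem 3** We may assume $\eta<1$. Choose $k\ge\max(17,4\alpha,16/\eta)$ and $N=\lfloor(2\theta)^{-4/(k+1)}\rfloor$. Then $N\le n$, the numbers $N$ and $n$ are polynomially related, $2\theta\le\sigma=O(\theta)$, and $N^4\theta^\eta=o(1)$. Fix any positive $\gamma<4\alpha/(k(k+1))$, so that $n^\gamma\le\Delta$ for large $n$.

Both distributions consist of functions of the first $N$ coordinates. Under $\mathcal P$, let $f=\chi_a\nu$, with $a\in\{0,1\}^N$ uniform and independent of $\nu$. Under $\mathcal Q$, let $f$ be a uniformly random Boolean function of these coordinates. By Lemma 13, $\hat f(a)\ge\theta$ with probability $1-o(1)$ under $\mathcal P$. By Hoeffding's inequality, all coefficients have magnitude at most $2^{-N/3}$ with probability $1-o(1)$ under $\mathcal Q$. This proves the first part.

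Project the walk onto the first $N$ coordinates and delete the steps that update other coordinates. The result is a walk with a random number $m$ of points, where $m-1$ is binomial and $\mathbf Em\le1+N\theta^{-6+\eta}$.

Since $f^2=1$, we can write $\Psi=\sum_Sc_Sf_S$. Here $S$ ranges over sets of at most $\Delta$ projected points, $f_S=\prod_{x\in S}f(x)$, and the $c_S$ depend on the unlabeled walk. Given that walk, the $f_S$ are orthonormal under $\mathcal Q$, so $\mathbf{Var}_{\mathcal Q}\Psi\ge\mathbf E\sum_{S\ne\emptyset}c_S^2$. Averaging over $a$ gives $\mathbf E_{\mathcal P}f_S=\mathbf 1[\sum_{x\in S}x=0]\,\mathbf E\nu_S$. By Cauchy–Schwarz,
$$|\mathbf E_{\mathcal P}\Psi-\mathbf E_{\mathcal Q}\Psi|^2\le\mathbf{Var}_{\mathcal Q}\Psi\cdot\mathbf E_m\mathcal A_m.$$

For $0\le t\le1$ we have $\mathbf Ee^{tm}\le e^{2t\mathbf Em}$. Also $m\le\mathrm{poly}(N)$ always. Lemma 14 now yields
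$$\mathbf E_m\mathcal A_m\le\exp\big(O(N^4\theta^\eta)\big)-1+e^{O(\Delta\log N)-N/9}=o(1).\qquad■$$

## 6. A Lower Bound from LPN

To prove Theorem 4, we thread a walk through independent LPN samples and give all other points random labels. The samples must be placed far apart in time, so the resulting noise is not independent. The next lemma shows that this cannot be noticed for nearly $1/\theta^4$ steps.

**Lemma 15** *Let $L\ge1$ be an integer and $0<r\le1/(4L)$. Go through the times $0,\dots,m$ in order, marking each with probability $r$ unless one of the previous $L$ times is marked. Given the marks, draw independent signs $\nu_t$, with mean $\zeta$ at marked times and mean $0$ elsewhere. Then $(\nu_t)$ is within total variation distance $O(Lr^2\sqrt{m+1})$ of a sequence of independent signs with mean $\zeta r$.*

**Proof** Given $\nu_{<t}$, time $t$ is marked with probability at most $r$. So each value of $\nu_t$ has conditional probability at least $(1-r)/2$.

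If a time $s\in[t-L,t)$ is marked, then $\nu_{s+1},\dots,\nu_{t-1}$ are uniform. By Bayes' rule,
$$\Pr[s\text{ is marked}\mid\nu_{<t}]\le\frac{r\,2^{-(t-s-1)}}{((1-r)/2)^{t-s}}\le4r.$$
Given $\nu_{<t}$, time $t$ is therefore eligible for marking with probability at least $1-4Lr$. Hence $|\mathbf E[\nu_t\mid\nu_{<t}]-\zeta r|\le4Lr^2$.

The Kullback–Leibler divergence of a sign with mean $b$ from one with mean $\zeta r$ is at most $(b-\zeta r)^2/(1-\zeta^2r^2)$. By the chain rule, the total divergence is $O((m+1)L^2r^4)$. Pinsker's inequality completes the proof. ■

**Proof of Theorem 4** Suppose that such a learner exists, and assume $\eta<1$. Let $c=\min(1,\alpha\eta/6)$. Given an LPN instance of dimension $N$ and bias $\zeta$, choose $n$ with $\lceil n^c\rceil=N$. Put
$$L=N^2,\qquad r=2\theta/\zeta,\qquad m=\lceil2N\theta^{-4+\eta}\rceil.$$
Then $Lr=o(1)$ and $mL^2r^4=O(N^5\theta^\eta)=o(1)$.

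Mark times as in Lemma 15, and independently choose the coordinates updated by an $m$-step walk on $\{0,1\}^N$. Except with probability $mNe^{-N}$, every $L$ consecutive steps update all coordinates. In that case the positions at the marked times are read from disjoint sets of the walk's random bits. We fill in those bits so that each marked position is the point of a fresh LPN sample, and we choose all other bits uniformly. Marked times receive their LPN labels, and other times receive uniform labels.

This produces a correctly distributed walk with labels $\chi_a(x_t)\nu_t$. The sequence $(\nu_t)$ is as in Lemma 15 and is independent of the walk and of $a$. Up to total variation distance $o(1)$, the $\nu_t$ are thus independent with mean $2\theta$.

Now replace the label at each repeated point by the label from its first visit. Up to distance $o(1)$, the result is a walk labeled by $f=\chi_a\nu$, where the values $\nu(x)$ for $x\in\{0,1\}^N$ are independent with mean $2\theta$. With probability $1-o(1)$, we have $\hat f(a)\ge\theta$.

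Regard $f$ as a function of $n$ variables, and interleave updates of the other $n-N$ coordinates at the correct rate. With probability $1-o(1)$, this supplies all $n/\theta^{4-\eta}$ steps that the learner may request. So with probability $2/3-o(1)$ it returns $h$ with $\mathbf E[hf]\ge\theta/2$.

The learner has seen only $\mathrm{poly}(N)$ of the $2^N$ values of $\nu$, and the others remain independent. Hoeffding's inequality gives $\mathbf E[hf]=2\theta\,\hat h(a)+o(\theta)$ with probability $1-o(1)$, where $a$ is padded with zeros. Hence $\hat h(a)\ge1/5$ with probability $2/3-o(1)$.

Since we can evaluate $h$, the Goldreich–Levin algorithm produces in polynomial time a list of constant size containing $a$. A random member of this list is the secret with probability $\Omega(1)$, contrary to the LPN assumption. ■

## 7. Further Work

For arbitrary polynomial-time algorithms, our results place the exponent of $1/\theta$ between 4 (under LPN) and 6. Can the exponent in Theorem 3 be obtained by a reduction from a standard assumption? The apparent obstacle is that the walk supplies noisy equations of every arity above $k$, all with the same secret.

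Our lower bounds concern heavy parities and say nothing about TOP targets. We do not know the best exponent of $W$ in Corollary 12.
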